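\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sg}{\operatorname{SG}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\sfT}{\mathsf{T}}

\title{A Short Proof of the Stability of Measure-to-Measure Transformers on Sub-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer sends the distribution of its input tokens to the distribution of its output tokens. Cole, Nelsen, and Furuya recently proved that this map is H\"older continuous in the $1$-Wasserstein distance on every class of measures with a common Gaussian tail bound. We give a short, self-contained proof of their theorem. It involves no truncation and no estimates for compactly supported measures. We bound the change in an attention head in two ways, take a geometric mean of the two bounds, and integrate. For one attention layer, this gives a larger H\"older exponent than was known, with no logarithmic factor. An example with three atoms shows that the resulting range of exponents is optimal. Preservation of sub-Gaussianity comes out of the first step, and a sample complexity bound for deep transformers follows as a corollary.
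\end{abstract}

\section{Introduction}
Transformers \citep{vaswani} update a collection of tokens through softmax attention. Without masking, the update of one token depends on the others only through their empirical distribution. A transformer can therefore be viewed as an operator on probability measures \citep{vuckovic,sander}. The modulus of continuity of this operator tells us how much the output can change when the tokens are perturbed or subsampled.

On measures supported in a fixed ball, the operator is Lipschitz in the Wasserstein distance. Unbounded tokens are harder to handle, because a large query can give most of its attention to a set of keys of very small mass. \citet{cnf} proved that H\"older continuity survives under a uniform Gaussian tail bound. Their proof projects the keys onto one ball, restricts the queries to another, applies the Lipschitz theory there, and tunes the two radii. It draws on a gradient bound for convex functions, a truncation estimate for attention, Lipschitz estimates on balls, and five lemmas on tail integrals.

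This paper replaces those ingredients with one moment bound and one computation along an optimal coupling. Suppose that the context moves by $\epsilon$ in the Wasserstein distance. At a query $x$, the output of a head then moves by at most $C\epsilon^{p}e^{C\|x\|^2}$, for any fixed $p\in(0,1)$. This bound is small, but it may fail to be integrable in $x$. The output also moves by at most $C(1+\|x\|)$, which is integrable but not small. A weighted geometric mean of the two bounds is both small and integrable.

\subsection{Main Contributions}
\begin{enumerate}[label={(C\arabic*)},leftmargin=*]
\item \textbf{Well-definedness.} Two uses of Jensen's inequality control both the size of an attention head and its derivative in the query. Preservation of sub-Gaussianity follows; see Section~\ref{sec:subg}.
\item \textbf{Regularity.} Our main contribution is a short proof of the H\"older continuity theorem of \citet[Theorems~3.4 and~3.5]{cnf}, for any number of heads and layers and any weights. It covers their explicit one-layer exponent and in fact gives the optimal range of exponents; see Section~\ref{sec:holder}.
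\item \textbf{Sample complexity.} We deduce a rate $N^{-\gamma/d}$ for empirical inputs. Chebyshev's inequality is enough to control the tails of the empirical measure; see Section~\ref{sec:sample}.
\end{enumerate}
The cross-attention and approximation results of \citet{cnf} are outside our scope.

\subsection{Related Work}
\paragraph{Regularity of transformers.}
Dot-product attention is not globally Lipschitz \citep{kim}, although it is Lipschitz on bounded inputs \citep{vuckovic,castin}. The closest work to ours is that of \citet{cnf}, which contains the only earlier proof of the sub-Gaussian theorem that we know. We keep several of its elements: the view of a head as the mean of a tilted measure, the covariance formula for its derivative, the Jensen lower bound on the softmax denominator, and the passage from one layer to many. None of its results is assumed.

\paragraph{Sample complexity of transformers.}
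\citet{bohbot} and \citet{boursier} bound the sampling error of attention on sub-Gaussian tokens. The rate exponent of \citet{bohbot} decays like the inverse square of an ``attention horizon,'' which plays the role of our parameter $\kappa$. \citet{baptista} obtain Wasserstein rates when all tilted covariances are uniformly bounded and the query tails make their pointwise error integrable. These noncompact results compare a law with its own empirical measure, whereas H\"older continuity concerns arbitrary pairs of measures.

\paragraph{Stability of weighted means.}
Comparing two Gibbs-weighted means along a coupling is a standard step in the analysis of consensus-based optimization \citep{carrillo,ghv}. Step~2 of our main proof is an estimate of this kind, and a similar centered test function appears in \citet[Lemma~5.13]{ghkv}. Interpolation by H\"older's inequality is also classical. Our contribution is to combine these tools so that no truncation is needed and nothing is lost in the exponent.

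\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\nabla f$ for the Jacobian of $f$, and $f_{\#}\mu$ for the pushforward of $\mu$. The distance $\sfW_1(\mu,\nu)$ is the minimum of $\E\|X-Y\|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. The letter $C$ stands for a finite positive constant that may differ between occurrences.

\section{Background}
\subsection{Mean-Field Transformers}
Let $\mu$ be a probability measure on $\R^d$ whose exponential moments are all finite. For $t\in\R^d$, define the normalizing constant, the tilted measure, and the tilted mean by
\[
Z_\mu(t)=\int e^{\langle t,y\rangle}\,\mu(dy),\qquad
\mu_t(dy)=\frac{e^{\langle t,y\rangle}}{Z_\mu(t)}\,\mu(dy),\qquad
m_\mu(t)=\int y\,\mu_t(dy).
\]
A \emph{multi-head self-attention layer} with matrices $A_h$, $V_h$, and $W_h$ is the map
\begin{equation}\label{eq:layer}
\Gamma(\mu,x)
=x+\sum_{h=1}^H W_h\frac{\int e^{\langle x,A_hy\rangle}V_hy\,\mu(dy)}{\int e^{\langle x,A_hy\rangle}\,\mu(dy)}
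=x+\sum_{h=1}^H W_hV_h\,m_\mu(A_h^\top x).
\end{equation}
We call $\mu$ the context and $x$ the query. Let $c_A$, $c_V$, and $c_W$ be the maxima over $h$ of $\|A_h\|$, $\|V_h\|$, and $\|W_h\|$. The layer acts on measures by $\Psi_\Gamma(\mu)=\Gamma(\mu,\cdot)_{\#}\mu$.

A \emph{feedforward layer} is a Lipschitz map $\phi$ between Euclidean spaces, such as a ReLU network. It acts by $\Psi_\phi(\mu)=\phi_{\#}\mu$. A \emph{mean-field transformer} $\sfT$ alternates the two kinds of layers, and its operator $\mu\mapsto\sfT(\mu,\cdot)_{\#}\mu$ is
\[
\Psi_{\sfT}=\Psi_{\phi_L}\circ\Psi_{\Gamma_L}\circ\dots\circ\Psi_{\phi_1}\circ\Psi_{\Gamma_1}.
\]

\subsection{Sub-Gaussian Probability Distributions}
Fix $\alpha\ge1$ and $\beta>0$ throughout. The class $\sg_{\alpha,\beta}(\R^d)$ consists of the probability measures with $\mu(\|x\|>r)\le\alpha e^{-r^2/\beta}$ for all $r>0$. We need one fact about such tails. If $M\ge0$ satisfies $\PP(M>r)\le\alpha e^{-r^2/\beta}$ for all $r>0$, then the formula $\E g(M)=g(0)+\int_0^\infty g'(r)\PP(M>r)\,dr$ gives
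\begin{equation}\label{eq:tail}
\E\, e^{bM+uM^2/\beta}\le 1+\alpha\int_0^\infty\Bigl(b+\frac{2ur}{\beta}\Bigr)e^{br-(1-u)r^2/\beta}\,dr<\infty
\qquad(b\ge0,\ 0\le u<1).
\end{equation}
For $b=0$, the bound equals $1+\alpha u/(1-u)$.

\section{Main Results}
Proofs that are not given in this section are in Appendix~\ref{app}.

\subsection{Transformers Preserve Sub-Gaussianity}\label{sec:subg}
We begin with the only lemma of the paper. Its second bound is due to \citet[Proposition~3.2]{cnf}. We obtain that bound and the third one together, from the second moment of $\mu_t$.

\begin{lemma}\label{lem:tilt}
There is a constant $C=C(\alpha,\beta)$ such that, for all $\mu\in\sg_{\alpha,\beta}(\R^d)$ and $t\in\R^d$,
\[
Z_\mu(t)\ge e^{-C\|t\|},\qquad \|m_\mu(t)\|\le C(1+\|t\|),\qquad \|\nabla m_\mu(t)\|\le C(1+\|t\|^2).
\]
\end{lemma}

Maps of linear growth preserve Gaussian tails, so layers can be composed.

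\begin{theorem}\label{thm:subg}
Let $\sfT$ be a mean-field transformer with values in $\R^k$, or a single layer. There exist $\alpha'\ge1$ and $\beta'>0$ such that $\Psi_{\sfT}$ maps $\sg_{\alpha,\beta}(\R^d)$ into $\sg_{\alpha',\beta'}(\R^k)$.
\end{theorem}

\subsection{H\"older Regularity of Transformers}\label{sec:holder}
The exponent for an attention layer depends only on the number $\kappa=\beta c_A$. Define
\[
\gamma_*(\kappa)=
\begin{cases}
1-\kappa^2/4 & \text{if }\kappa^2\le2,\\
1/\kappa^2 & \text{if }\kappa^2\ge2.
\end{cases}
\]

\begin{theorem}\label{thm:layer}
Let $\Gamma$ be as in \eqref{eq:layer}, and let $0<\gamma<\gamma_*(\beta c_A)$. There is a constant $C=C(\alpha,\beta,c_A,\gamma)$ such that
\[
\sfW_1\bigl(\Psi_\Gamma(\mu),\Psi_\Gamma(\nu)\bigr)\le C\,(1+Hc_Vc_W)\,\sfW_1(\mu,\nu)^\gamma
\quad\text{for all }\mu,\nu\in\sg_{\alpha,\beta}(\R^d).
\]
If $c_A=0$, the bound also holds with $\gamma=1$.
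\end{theorem}

\begin{remark}
Theorem~\ref{thm:layer} contains Theorem~3.4 of \citet{cnf}. That result has a logarithmic factor and the exponent $\gamma_0$ given by
\[
1/\gamma_0=1+5c_A\max\bigl(\beta,\;2(\beta^3\alpha^2c_A^2+1)\bigr).
\]
If $c_A=0$, then $\gamma_0=1$. If $c_A>0$, then
\[
1/\gamma_0\ge1+\max(5\kappa,10\kappa^3)>1+\kappa^2\ge1/\gamma_*(\kappa).
\]
In both cases we may take $\gamma=\gamma_0$, with no logarithm. For example, $\alpha=\beta=c_A=1$ gives $\gamma_0=1/21$ and $\gamma_*=3/4$.
\end{remark}

The theorem for deep transformers \citep[Theorem~3.5]{cnf} follows in every dimension.

\begin{theorem}\label{thm:deep}
For every mean-field transformer $\sfT$, there exist $C>0$ and $\gamma\in(0,1)$, depending only on $\sfT$, $\alpha$, and $\beta$, such that
\[
\sfW_1\bigl(\Psi_\sfT(\mu),\Psi_\sfT(\nu)\bigr)\le C\,\sfW_1(\mu,\nu)^\gamma
\quad\text{for all }\mu,\nu\in\sg_{\alpha,\beta}(\R^d).
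\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:subg}, the inputs to each layer lie in a fixed sub-Gaussian class. On that class, $\Psi_{\Gamma_\ell}$ is H\"older by Theorem~\ref{thm:layer}, and $\Psi_{\phi_\ell}$ is Lipschitz because $\phi_\ell$ is. A composition of H\"older maps is H\"older, with the product of the exponents.
\end{proof}

The next result is not needed for the theorems above. It shows that the range of exponents in Theorem~\ref{thm:layer} cannot be enlarged. In particular, attention need not be Lipschitz on $\sg_{\alpha,\beta}(\R^d)$, however small $c_A>0$ is.

\begin{proposition}\label{prop:sharp}
Let $d\ge2$ and $a>0$. There is a single-head layer $\Gamma$ with $c_A=a$ such that $\Psi_\Gamma$ is not $\gamma$-H\"older on $\sg_{\alpha,\beta}(\R^d)$ for any $\gamma\ge\gamma_*(\beta a)$.
\end{proposition}

\subsection{Sample Complexity of Transformers}\label{sec:sample}
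Let $\widehat\mu_N$ be the empirical measure of $N$ independent samples from $\mu$. It can violate the tail bound that $\mu$ satisfies, so we apply Theorem~\ref{thm:deep} on a larger class.

\begin{corollary}\label{cor:sample}
Let $d\ge3$, let $\sfT$ be a mean-field transformer, and let $\gamma\in(0,1]$ be a H\"older exponent of $\Psi_\sfT$ on $\sg_{\max(\alpha,3),4\beta}(\R^d)$. There is a constant $C=C(\sfT,\alpha,\beta,\gamma,d)$ such that
\[
\sup_{\mu\in\sg_{\alpha,\beta}(\R^d)}\E\,\sfW_1\bigl(\Psi_\sfT(\mu),\Psi_\sfT(\widehat\mu_N)\bigr)\le CN^{-\gamma/d}
\quad\text{for all }N\ge1.
\]
\end{corollary}

The proof of Theorem~3.7 of \citet{cnf} gives this rate with extra logarithms, for $\gamma$ a H\"older exponent on $\sg_{\max(\alpha,3+\alpha/7),7\beta}(\R^d)$. That class contains ours, so the corollary implies the bound proved there. The statement of their theorem names an exponent on $\sg_{\alpha,\beta}(\R^d)$ itself, and we make no claim about that reading.

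\section{Conclusion}
H\"older stability of transformers on sub-Gaussian data follows from a second-moment bound for tilted measures and an interpolation between two pointwise estimates. For one layer, this argument gives the optimal range of exponents in terms of $\beta c_A$. For deep transformers we only multiply the exponents of the layers, and we do not know how the best exponent depends on the depth. We also do not claim that the rate in Corollary~\ref{cor:sample} is optimal.

\subsubsection*{AI Use Statement}
The proofs and the text of this paper were produced by an AI model.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:subg}: Transformers Preserve Sub-Gaussianity}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
By \eqref{eq:tail}, the first moment of $\mu$ is at most $C$. Jensen's inequality then gives $Z_\mu(t)\ge e^{-C\|t\|}$. Now apply Jensen's inequality under $\mu_t$, and use $\langle t,y\rangle\le\beta\|t\|^2+\|y\|^2/(4\beta)$ and \eqref{eq:tail}:
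\[
\exp\Bigl(\int\frac{\|y\|^2}{4\beta}\,\mu_t(dy)\Bigr)
\le\frac{1}{Z_\mu(t)}\int e^{\|y\|^2/(4\beta)+\langle t,y\rangle}\,\mu(dy)
\le(1+\alpha)\,e^{C\|t\|+\beta\|t\|^2}.
\]
Taking logarithms yields $\int\|y\|^2\,\mu_t(dy)\le C(1+\|t\|^2)$. This second moment dominates $\|m_\mu(t)\|^2$. It also dominates the norm of the covariance matrix of $\mu_t$, and that matrix equals $\nabla m_\mu(t)$ by differentiation under the integral sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
It suffices to treat one layer. Let $G=\Gamma(\mu,\cdot)$ or $G=\phi$. By Lemma~\ref{lem:tilt} or the Lipschitz property, $\|G(x)\|^2\le K(1+\|x\|^2)$, where $K>0$ does not depend on $\mu\in\sg_{\alpha,\beta}(\R^d)$. Hence
\[
\mu(\|G(x)\|>r)\le\mu\bigl(\|x\|^2>r^2/K-1\bigr)\le\alpha e^{1/\beta}e^{-r^2/(K\beta)}.
\]
The last bound also holds when $r^2\le K$, since its right side is then at least $1$.
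\end{proof}

\subsection{Proofs for Section~\ref{sec:holder}: H\"older Regularity of Transformers}

\begin{proof}[Proof of Theorem~\ref{thm:layer}]
Write $\gamma=p\theta$, where $p=\max(\gamma,1/2)$ and $\theta\in(0,1]$. The inequality $\theta\kappa^2/4<1-p$ reads $\gamma\kappa^2<1$ if $\gamma\le1/2$, and $\gamma<1-\kappa^2/4$ if $\gamma>1/2$. In each case it follows from $\gamma<\gamma_*(\kappa)$. We may therefore fix $s$ with
\begin{equation}\label{eq:s}
\theta\kappa^2/4<s<1-p.
\end{equation}
Constants below depend only on $\alpha$, $\beta$, $c_A$, and $\gamma$.

\medskip\noindent\textbf{Step 1: the coupling.}
Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. Put $\epsilon=\E\|X-Y\|$ and $M=\max(\|X\|,\|Y\|)$. Then \eqref{eq:tail} applies to $M$ with $2\alpha$ in place of $\alpha$, and $\|X-Y\|\le2M\le2e^M$. In particular, $\epsilon\le C$. Since $s<1-p$, H\"older's inequality gives
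\begin{equation}\label{eq:weighted}
\E\bigl[\|X-Y\|\,e^{sM^2/\beta}\bigr]
\le\epsilon^p\,\Bigl(\E\bigl[\|X-Y\|\,e^{\frac{s}{1-p}M^2/\beta}\bigr]\Bigr)^{1-p}
\le C\epsilon^p.
\end{equation}

\medskip\noindent\textbf{Step 2: changing the context.}
Fix $t\in\R^d$, and let $f(y)=(y-m_\nu(t))\,e^{\langle t,y\rangle}$. Then $\E f(Y)=0$, so
\begin{equation}\label{eq:identity}
m_\mu(t)-m_\nu(t)=\frac{\E[f(X)-f(Y)]}{Z_\mu(t)}.
\end{equation}
Put $\lambda=1+\|t\|$. Every $y$ on the segment from $X$ to $Y$ has $\|y\|\le M$. For such $y$,
\[
\|\nabla f(y)\|\le\bigl(1+\|t\|(M+\|m_\nu(t)\|)\bigr)e^{\|t\|M}
\le C\lambda^2e^{\lambda M}
\le C\lambda^2e^{\beta\lambda^2/(4s)}\,e^{sM^2/\beta}.
\]
The second inequality uses Lemma~\ref{lem:tilt} and $1+M\le e^M$, and the third is Young's inequality. Apply the mean value inequality in \eqref{eq:identity}, followed by \eqref{eq:weighted} and $Z_\mu(t)\ge e^{-C\|t\|}$. This gives
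\begin{equation}\label{eq:small}
\|m_\mu(t)-m_\nu(t)\|\le C\epsilon^p\exp\Bigl(C\|t\|+\frac{\beta\|t\|^2}{4s}\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: the geometric mean.}
By Lemma~\ref{lem:tilt}, the left side of \eqref{eq:small} is also at most $C(1+\|t\|)\le Ce^{\|t\|}$. Raise this bound to the power $1-\theta$, raise \eqref{eq:small} to the power $\theta$, and multiply:
\[
\|m_\mu(t)-m_\nu(t)\|\le C\epsilon^\gamma\exp\Bigl(C\|t\|+\frac{\theta\beta\|t\|^2}{4s}\Bigr)
\quad\text{for all }t\in\R^d.
\]
This inequality is deterministic, so we may substitute $t=A_h^\top X$, whose norm is at most $c_AM$. By \eqref{eq:s} we have $\theta\kappa^2/(4s)<1$, and \eqref{eq:tail} yields
\begin{equation}\label{eq:context}
\E\|m_\mu(A_h^\top X)-m_\nu(A_h^\top X)\|
\le C\epsilon^\gamma\,\E\exp\Bigl(CM+\frac{\theta\kappa^2}{4s}\cdot\frac{M^2}{\beta}\Bigr)\le C\epsilon^\gamma.
\end{equation}

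\medskip\noindent\textbf{Step 4: changing the query.}
The derivative bound in Lemma~\ref{lem:tilt} and \eqref{eq:weighted} give
\begin{equation}\label{eq:query}
\E\|m_\nu(A_h^\top X)-m_\nu(A_h^\top Y)\|\le C\,\E\bigl[(1+M^2)\|X-Y\|\bigr]\le C\epsilon^p.
\end{equation}
The pair $(\Gamma(\mu,X),\Gamma(\nu,Y))$ is a coupling of the two outputs. Summing \eqref{eq:context} and \eqref{eq:query} over the heads, we obtain
\[
\sfW_1\bigl(\Psi_\Gamma(\mu),\Psi_\Gamma(\nu)\bigr)\le\epsilon+CHc_Vc_W(\epsilon^\gamma+\epsilon^p).
\]
The claim follows because $\epsilon\le C$ and $\gamma\le p<1$. Finally, if $c_A=0$, each head contributes at most $c_Vc_W\|\E X-\E Y\|\le c_Vc_W\epsilon$, so $\gamma=1$ is allowed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The example has one rare query, which attends to an even rarer key. Take $V=W=I$ and $A=ae_1e_2^\top$, so that $\Gamma(\mu,x)=x+m_\mu(ax_1e_2)$. Let $\kappa=\beta a$ and $u=\min(\kappa/2,1/\kappa)$. Then
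\[
0<u<1,\qquad \kappa u\le1,\qquad u^2+1-\kappa u=\gamma_*(\kappa)<1.
\]
For $r>0$, put $\tau=e^{-r^2/\beta}$, $q=\tau^{u^2}/2$, and $w=\tau/2$, and define
\[
\mu=(1-q)\delta_0+q\delta_{ure_1},\qquad
\nu=(1-q-w)\delta_0+q\delta_{ure_1}+w\delta_{re_2}.
\]
Both measures lie in $\sg_{1,\beta}(\R^d)\subset\sg_{\alpha,\beta}(\R^d)$, because $q+w\le e^{-(ur)^2/\beta}$ and $w\le e^{-r^2/\beta}$. Moving mass $w$ from $0$ to $re_2$ shows that $\sfW_1(\mu,\nu)\le r\tau$.

The second coordinate vanishes on the support of $\Psi_\Gamma(\mu)$ and is nonnegative on the support of $\Psi_\Gamma(\nu)$. Since $we^{aur^2}=\tau^{1-\kappa u}/2\le1$, the second coordinate of $\Gamma(\nu,ure_1)$ is
\[
\frac{rwe^{aur^2}}{1-w+we^{aur^2}}\ge\frac r4\,\tau^{1-\kappa u}.
\]
This query has mass $q$. Comparing the means of the second coordinate therefore gives
\[
\sfW_1\bigl(\Psi_\Gamma(\mu),\Psi_\Gamma(\nu)\bigr)\ge\frac r8\,\tau^{\gamma_*}\ge\frac{r^{1-\gamma_*}}{8}\,\sfW_1(\mu,\nu)^{\gamma_*}.
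\]
As $r\to\infty$, the factor $r^{1-\gamma_*}$ diverges and $0<\sfW_1(\mu,\nu)\to0$. This rules out every exponent $\gamma\ge\gamma_*$.
\end{proof}

\subsection{Proof for Section~\ref{sec:sample}: Sample Complexity of Transformers}
We use one published result here, and nowhere else. By \citet[Theorem~1, with $p=1$ and $q=4$]{fg}, every probability measure $\mu$ on $\R^d$, $d\ge3$, with finite fourth moment satisfies
\begin{equation}\label{eq:fg}
\E\,\sfW_1(\mu,\widehat\mu_N)\le C_d\Bigl(\int\|x\|^4\,\mu(dx)\Bigr)^{1/4}N^{-1/d}\quad\text{for all }N\ge1.
\end{equation}
The split into a good and a bad event below follows \citet{cnf}. The bad event is controlled by a moment bound, as in \citet[Lemma~2.5]{ghv}.

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Let $X_1,\dots,X_N$ be the samples, and write $\Delta=\sfW_1(\Psi_\sfT(\mu),\Psi_\sfT(\widehat\mu_N))$. By \eqref{eq:tail}, the variables $\xi_i=e^{\|X_i\|^2/(4\beta)}$ satisfy $\E\xi_i\le1+\alpha/3$ and $\E\xi_i^2\le1+\alpha$. By Chebyshev's inequality, the event
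\[
\mathcal B=\Bigl\{\frac1N\sum_{i=1}^N\xi_i>2+\frac\alpha3\Bigr\}
\]
has probability at most $(1+\alpha)/N$. Outside $\mathcal B$, Markov's inequality and $2+\alpha/3\le\max(\alpha,3)$ place $\widehat\mu_N$ in $\sg_{\max(\alpha,3),4\beta}(\R^d)$. This class also contains $\mu$, so $\Delta\le C\,\sfW_1(\mu,\widehat\mu_N)^\gamma$ outside $\mathcal B$.

Let $R=\max_i\|X_i\|$. A tilted mean of a finitely supported measure is a convex combination of its atoms. Applying this at each layer shows that $\Psi_\sfT(\widehat\mu_N)$ is supported in the centered ball of radius $C(1+R)$. The first moment of $\Psi_\sfT(\mu)$ is at most $C$ by Theorem~\ref{thm:subg}. Thus $\Delta\le C(1+R)$ always, and $\E\Delta^4\le C(1+N\,\E\|X_1\|^4)\le CN$. The inequalities of Jensen and H\"older now give
\[
\E\Delta\le C\bigl(\E\,\sfW_1(\mu,\widehat\mu_N)\bigr)^\gamma+(\E\Delta^4)^{1/4}\,\PP(\mathcal B)^{3/4}
\le CN^{-\gamma/d}+CN^{-1/2},
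\]
where the last step uses \eqref{eq:fg}. Since $\gamma/d\le1/2$, the corollary follows.
\end{proof}

\end{document}
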